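# Wager-INF: An Asymptotically Optimal Stochastic Bandit Algorithm with Square-Root Adversarial Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that exact asymptotic optimality in stochastic multi-armed bandits is compatible with the minimax rate of pseudo-regret in adversarial bandits. Our reduction takes any adversarial algorithm and increases its worst-case bound by an additive term $B(T)$, where $B(T)/\log T$ may diverge arbitrarily slowly. The resulting algorithm matches the Burnetas–Katehakis lower bound, including its constant, on every stochastic instance with losses in $[0,1]$. The best arm need not be unique. Against stochastically constrained adversaries the coefficient of $\log T$ is at most $\sum_{i:\Delta_i>0}1/(2\Delta_i)$, which closes the factor 2 gap left open by Zimmert and Seldin (2021). We also give a family of regularizers that lowers the leading term of the anytime adversarial bound from $2\sqrt{KT}$ to $1.70\sqrt{KT}$. A single algorithm achieves both improvements, and its regret grows with the square root of the amount of adversarial corruption.

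**Keywords:** Bandits, Best of Both Worlds, Asymptotic Optimality, Betting, Tsallis Entropy

## 1. Introduction

The optimal regret of $K$-armed bandits is well understood when the type of environment is known. In stochastic environments it grows as $\log T$, with an instance-dependent coefficient identified by Lai and Robbins (1985) and Burnetas and Katehakis (1996). For bounded losses this coefficient is attained, for example, by DMED (Honda and Takemura, 2010). In adversarial environments the optimal pseudo-regret is $\Theta(\sqrt{KT})$ (Auer et al., 2002; Audibert and Bubeck, 2009). Bubeck and Slivkins (2012) asked how much is lost when the type is unknown.

One line of work tests the stochastic hypothesis and abandons it upon failure (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). This loses logarithmic factors. A second line uses regularization. Zimmert and Seldin (2021, Theorem 1) proved that Tsallis-INF has adversarial pseudo-regret $2\sqrt{KT}+O(K\log T)$. With a unique best arm and gaps $\Delta_i$, the main term of their stochastic bound is $\sum_{i:\Delta_i>0}\log(T)/\Delta_i$. This is twice the lower bound for Bernoulli arms with means near $1/2$, and the ratio is unbounded over other instances. They asked whether the factor 2 can be removed without giving up the adversarial guarantee.

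Later work removed the uniqueness assumption (Ito, 2021; Jin et al., 2023), refined the dependence on corruption (Masoudian and Seldin, 2021), and gave black-box constructions (Dann et al., 2023). Ito et al. (2022) obtained variance-dependent bounds that are again about twice the lower bound, and repeated the question. Riou and Honda (2026) determined the exact coefficient of two-armed Tsallis-INF with importance weighting, and showed that persistent fluctuations of the estimated gap inflate it.

The closest work is the PES algorithm of Jin and Zhou (2026). It attains the Lai–Robbins constant for Gaussian bandits with a unique best arm under $o(\log T)$ corruption. PES keeps a mixture of evidence for each pair of arms and explores in inverse proportion to that evidence. Its analysis uses weighted evidence as a potential to pay for a wrong reference arm. Our reduction shares these three ingredients. The bound for PES is linear in the corruption, so it gives no sublinear adversarial guarantee. We use bets that are affine in the losses, which makes the potential argument valid for *every* loss sequence.

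Our contributions are as follows.

1. We give a reduction, Wager, that makes any adversarial algorithm asymptotically optimal on all stochastic instances in $[0,1]$. Its adversarial cost is any prescribed $B(T)=\omega(\log T)$.
2. We close the factor 2 gap in the stochastic and stochastically constrained regimes, also with several optimal arms and bounded corruption.
3. We give a base algorithm whose anytime adversarial constant is below $1.70$. The best previous constant we know of is 2.
4. We show that the combination, Wager-INF, has a finite-time guarantee under self-bounding constraints. With Tsallis entropy it retains the leading terms of Zimmert and Seldin, at an additive cost of $O(B(T))$.

| Algorithm | Stochastic coefficient of $\log T$ | Adversarial leading term |
|---|---|---|
| DMED | optimal | no guarantee |
| PES (Gaussian rewards) | optimal | linear in the corruption |
| Tsallis-INF | $\sum_i 1/\Delta_i+O(K)$ | $2\sqrt{KT}$ |
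| Ito et al. (2022) | about twice optimal for small gaps | $O(\sqrt{KT\log T})$ |
| **Wager-INF** | **optimal** | $\mathbf{1.70}\sqrt{KT}$ |

*Table 1: Guarantees of Wager-INF and the closest earlier algorithms.*

Section 2 defines the regimes and Section 3 the algorithms. Section 4 states the results, Section 5 proves them, and Section 6 discusses limitations. The lemmas are proved in the appendices.

## 2. Problem Setting

There are $K\ge2$ arms. In round $t$ the environment picks $\ell_t\in[0,1]^K$, and the learner plays $I_t$ and observes $\ell_{t,I_t}$. Let $\mathcal F_t$ contain everything that has happened by the end of round $t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The environment may be adaptive and randomized. Given $\mathcal F_{t-1}$, its choices in round $t$ are independent of the learner's random draws in that round. The pseudo-regret is
$$\overline{Reg}_T=\max_k\ \mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,k}).$$

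The *adversarial* regime imposes no further condition.

In the *stochastically constrained regime with corruption $C$* (Wei and Luo, 2018; Lykouris et al., 2018), the environment also picks clean losses $\bar\ell_t\in[0,1]^K$. For a fixed $\Delta\in[0,1]^K$ with $\min_i\Delta_i=0$, they satisfy
$$\mathbb E_t[\bar\ell_{t,i}-\bar\ell_{t,j}]=\Delta_i-\Delta_j,\qquad \sum_{t=1}^\infty\|\ell_t-\bar\ell_t\|_\infty\le C<\infty\quad\text{almost surely}.\tag{1}$$
Arms with $\Delta_i=0$ are called optimal. If $N_i(T)$ is the number of plays of arm $i$, then
$$\overline{Reg}_T\le\sum_i\Delta_i\,\mathbb E N_i(T)+2C.\tag{2}$$

The *stochastic regime with corruption $C$* is the special case in which $\bar\ell_{t,i}$ has a fixed law $\nu_i$ given $\mathcal F_{t-1}$. Let $\mu^*$ be the smallest mean. With $\inf\emptyset=\infty$, define
$$\mathcal K_i=\inf\{\mathrm{KL}(\nu_i,\nu):\ \nu\text{ is a law on }[0,1]\text{ with mean}<\mu^*\}.$$
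Suppose an algorithm has regret $o(T^a)$ for every $a>0$ on all uncorrupted stochastic instances. Burnetas and Katehakis (1996) showed that on each of them
$$\liminf_{T\to\infty}\frac{\overline{Reg}_T}{\log T}\ge\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_i}.\tag{3}$$

Finally, following Zimmert and Seldin (2021), a *$(\Delta,C,T)$ self-bounding constraint* holds if
$$\overline{Reg}_T\ge\sum_{t=1}^T\sum_i\Delta_i\,\mathbb P(I_t=i)-C.\tag{4}$$
Here $\Delta\in[0,1]^K$, and $C\ge0$ may depend on $T$.

## 3. Exploration by Betting

### 3.1 General Framework

Wager runs on top of a base algorithm, which proposes an arm $J_t$ in each round. It maintains a *leader* and puts other arms to *sleep*. When the base proposes a sleeping arm, the leader is played instead. Sleeping arms are occasionally *probed* against the leader, and an arm that has used up its allowance of probes wakes up.

**Budget.** Fix a nondecreasing $B\ge0$ with $B(t)/\log t\to\infty$, for example $B(t)=\log(t)\log\log(t+2)$. Define
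$$b_t=\Big\lfloor\frac{B(t)}{3K^2}\Big\rfloor,\qquad \alpha_n=\frac12\min\Big\{1,\ \max\Big\{\frac1{\sqrt n},\ \sup_{t:\,b_t\ge n}\sqrt{\frac{\log t}{b_t}}\Big\}\Big\},\qquad a_n=\sum_{r=1}^n\alpha_r .$$
The sequence $\alpha_n\le 1/2$ is nonincreasing and tends to zero. The definition also gives
$$a_n\ge n\alpha_n\ge\frac{\sqrt n}2,\qquad \frac1{\alpha_n}\le4a_n,\qquad \frac{a_{b_t}}{\log t}\to\infty,\qquad \frac{\log t}{\alpha_{b_t}}\le2(\log t+b_t)\ \text{ if }b_t\ge1.\tag{5}$$

**Bets.** Let $(\lambda_h,m_h)_{h\ge1}$ enumerate the rational pairs with $\lambda>0$, $m\in[0,1]$ and $\lambda m<1$. Bet $h$ has weight $\pi_h=1/(h(h+1))$. Its stake in the $n$th probe of a pair of arms is
$$\lambda_{h,n}=\lambda_h\mathbf 1\{h\le n,\ 6\alpha_n\lambda_h\le1\}.$$

**Algorithm 1: Wager.** Start with leader $1$. For all ordered pairs $i\ne j$, set the counter $n_{ij}=0$, the score $S_{ij}=0$, and the wealths $W_{ij}(h)=1$. In round $t$, with current leader $j=j_t$:

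1. Let the sleeping set be $Z_t=\{i\ne j:n_{ij}<b_t\}$. For $i\in Z_t$, with $n=n_{ij}+1$, put
$$\sigma_t(i)=j,\qquad\rho_{t,i}=\alpha_n,\qquad Q_{t,i}=\alpha_n\sum_h\pi_h\lambda_{h,n}W_{ij}(h),\qquad p_{t,i}=\frac1{\max\{K,Q_{t,i}\}}.$$
For $i\notin Z_t$ put $\sigma_t(i)=i$ and $\rho_{t,i}=Q_{t,i}=p_{t,i}=0$.
2. Pass $\rho_t$ to the base, which may ignore it, and receive a proposal $J_t$.
3. Independently of $J_t$, select at most one arm to probe, choosing $i$ with probability $p_{t,i}$.
4. If no arm is selected, play $\sigma_t(J_t)$ and report its loss to the base.
5. If $i$ is selected, report loss $0$ to the base, increase $n_{ij}$ by one, and let $n=n_{ij}$. Play $i$ with probability $\alpha_n$ and $j$ otherwise. Define
$$X(m,\rho)=\begin{cases}\ell_{t,i}-m,&I_t=i,\\[2pt]-\dfrac{\alpha_n}{1-\alpha_n}(\ell_{t,j}+\rho-m),&I_t=j.\end{cases}$$
Multiply each $W_{ij}(h)$ by $1+\lambda_{h,n}X(m_h,\rho_{t,i})$, and add $X(0,0)$ to $S_{ij}$. If now $S_{ij}\le-a_n^{2/3}$, make $i$ the leader.

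We write $n_{ij}(t)$ for the counter after round $t$, so $n_{ij}(t)\le b_t$. Nothing is reset when the leader changes.

All wealths stay positive. If $i$ is played, the multiplier is at least $1-\lambda_hm_h>0$. If $j$ is played, then $|\lambda_{h,n}X|\le3\alpha_n\lambda_{h,n}\le1/2$.

Wealths of this form are standard in testing by betting (Waudby-Smith and Ramdas, 2024), and mixing them goes back to Cover (1991). Sampling in inverse proportion to evidence appears in MED (Honda and Takemura, 2011) as well as in PES. Ramdas (2026) relates two-arm betting tests to (3) under i.i.d. sampling.

### 3.2 A Base Algorithm Extending Tsallis-INF

For $\beta\ge1$ define
$$s(u)=\min\Big\{\beta\sqrt u,\frac{1+u}2\Big\},\qquad f(u)=\int_0^\infty\frac{\min\{u,v\}}{4v\,s(v)}\,dv,\qquad H(w)=\frac{\sum_if(Kw_i)-f(K)}{\sqrt K}.$$

**Algorithm 2: $\beta$-INF.** Start with $L_0=0$. In round $t$:

1. Let $w_t$ minimize $\langle w,L_{t-1}+\rho_t\rangle-\sqrt t\,H(w)$ over the probability simplex.
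2. Propose $J_t\sim w_t$ and receive a loss $y_t\in[0,1]$.
3. With $\xi_{t,i}=4s(Kw_{t,i})/\sqrt{Kt}$ and $o_{t,i}=\frac12\mathbf 1\{w_{t,i}\ge\xi_{t,i}\}$, set
$$\hat\ell_{t,i}=o_{t,i}+\frac{\mathbf 1\{J_t=i\}(y_t-o_{t,i})}{w_{t,i}},\qquad L_t=L_{t-1}+\rho_t+\hat\ell_t.$$

We call Wager with this base **Wager-INF**. For $\beta=1$ we have $f(u)=\sqrt u$. With $\rho_t=0$ the base is then Tsallis-INF with the reduced-variance estimators of Zimmert and Lattimore (2019). As $\beta\to\infty$, $f$ tends to the Bose–Einstein entropy $\frac12((1+u)\log(1+u)-u\log u)$.

### 3.3 Implementation Details

The sum defining $Q_{t,i}$ has at most $b_t$ nonzero terms, and for a given pair it changes only after a probe of that pair. There are at most $K^2b_T$ probes in $T$ rounds. Since $H$ is separable, computing $w_t$ reduces to a one-dimensional search for a Lagrange multiplier.

## 4. Main Results

### 4.1 Analysis of Wager with an Arbitrary Base

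Let $\mathrm{kl}$ be the Bernoulli divergence, and put
$$d(\Delta)=\inf_{0\le m\le1-\Delta}\mathrm{kl}(m+\Delta,m).$$
Pinsker's inequality gives $d(\Delta)\ge2\Delta^2$.

**Theorem 1.** *Wager has the following guarantees.*

*(a) Suppose the base ignores $\rho_t$ and has pseudo-regret at most $\mathcal R(T)$ against every adaptive adversary. Then in the adversarial regime*
$$\overline{Reg}_T\le\mathcal R(T)+B(T).$$

*(b) For every base, in the stochastic regime with any finite corruption,*
$$\limsup_{T\to\infty}\frac{\overline{Reg}_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathcal K_i}.$$

*(c) For every base, in the stochastically constrained regime with any finite corruption,*
$$\limsup_{T\to\infty}\frac{\overline{Reg}_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{d(\Delta_i)}\le\sum_{i:\Delta_i>0}\frac1{2\Delta_i}.$$

By (3), part (b) is an equality when $C=0$. The constant $1/2$ in (c) cannot be lowered, as (3) shows for Bernoulli arms with means tending to $1/2$.

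### 4.2 Analysis of Wager-INF

With $y=\beta-\sqrt{\beta^2-1}$, let
$$A_\beta=1+\frac y\beta+\log\frac2{1+y^2}.$$
Then $A_1=2$, $A_2<1.76$ and $A_7<1.70$, and $A_\beta\to1+\log2$ as $\beta\to\infty$.

**Theorem 2.** *For every $\beta\ge1$, Wager-INF satisfies parts (b) and (c) of Theorem 1. For all $T\ge2$ it also has the following guarantees.*

*(a) In the adversarial regime,*
$$\overline{Reg}_T\le A_\beta\sqrt{KT}+64\beta^2K\log(eT)+B(T).$$

*(b) Suppose (4) holds for a vector $\Delta$ with a unique zero entry $i^*$, and let*
$$\Lambda=\Big(\frac{1+\beta}2\Big)^2\sum_{i\ne i^*}\frac{\log T+36}{\Delta_i}.$$
*Then, with a universal implied constant,*
$$\overline{Reg}_T\le\Lambda+\min\{C,\sqrt{\Lambda C}\}+O\big(\beta^2(K\log T+B(T))\big).$$

**Remark 1.** For $\beta=1$, Theorem 2 keeps the leading terms of the finite-time bounds of Zimmert and Seldin and adds exact asymptotic optimality. A larger $\beta$ improves the adversarial constant and worsens the constant in (b). The asymptotic guarantees do not depend on $\beta$.

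### 4.3 Intuition Behind the Exact Constant

The following heuristic is not used in the proofs. Consider one sleeping arm $i$ and a single bet with wealth $W$. Ignore $\rho$ and the cap on $p_{t,i}$. The arm is then played with probability $1/(\lambda W)$, and the expected change of $W$ in a round is $\ell_{t,i}-\ell_{t,j}$. So $W-1$ is an unbiased estimate of the loss saved by replacing $i$ with the leader. Because $W$ is positive, the replacement costs at most 1 in expectation, whatever the losses are. Auer and Chiang (2016) also rely on accumulated negative regret to pay for sparse testing.

In a stochastic environment with an optimal leader, take $m=\mu^*$. Then $\log W$ grows by about $\mathbb E\log(1+\lambda(\ell_{t,i}-\mu^*))$ per play of $i$. The leader's noise is negligible because $\alpha_n\to0$. For the best $\lambda$ this growth rate equals $\mathcal K_i$. Plays essentially stop once $W$ exceeds $T$, which takes $\log(T)/\mathcal K_i$ plays.

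The improved adversarial constant has a separate source. The stability of Tsallis-INF is proportional to $\sum_i\sqrt{Kw_i}$. Replacing $\sqrt u$ by its tangent $(1+u)/2$ leaves the maximum of this sum unchanged, but allows a regularizer of smaller range.

## 5. Proofs

### 5.1 High-Level Overview

The base interacts with *virtual losses*. We set $\tilde\ell_t=0$ in a probe round and $\tilde\ell_{t,i}=\ell_{t,\sigma_t(i)}$ otherwise. The vector $\tilde\ell_t$ lies in $[0,1]^K$ and is independent of $J_t$ given $\mathcal F_{t-1}$, and the base observes $\tilde\ell_{t,J_t}$. The base therefore faces a legitimate adaptive adversary.

We first show that true regret exceeds virtual regret by at most $B(T)$. Under (1), we then show that all but $O(1)$ expected plays of suboptimal arms occur in probes against an optimal leader, and we count those plays.

In statements under (1), $c$ and $c'$ denote positive constants that may change from line to line. They may depend on the instance, $C$, $B$ and the chosen rates, but not on $n$ or $t$.

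### 5.2 Key Lemmas

The first two lemmas hold in every environment.

**Lemma 1.** *For all $k\ne j$,*
$$\mathbb E\sum_{t=1}^T\mathbf 1\{j_t=j,\ k\in Z_t\}(\ell_{t,j}+\rho_{t,k}-\ell_{t,k})\le1+\tfrac32K\,\mathbb E\,n_{kj}(T).$$

**Lemma 2.** *For every arm $k$,*
$$\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,k})\le\mathbb E\sum_{t=1}^T(\tilde\ell_{t,J_t}-\tilde\ell_{t,k}-\rho_{t,k})+B(T).$$

The next three lemmas assume (1).

**Lemma 3.** *Almost surely the leader changes finitely often. The expected total number of rounds with a suboptimal leader is finite.*

Call $\kappa>0$ an *achievable rate* for a suboptimal arm $i$ if some bet $(\lambda,m)$ satisfies
$$\mathbb E_t\big[\log(1+\lambda(\bar\ell_{t,i}-m))-\lambda(\bar\ell_{t,j}-m)\big]\ge\kappa\quad\text{for all }t\text{ and all optimal }j.\tag{6}$$

**Lemma 4.** *Let $\kappa$ be achievable for $i$, let $j$ be optimal, and let $0<\kappa'<\kappa$. Then for all $n,t\ge1$,*
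$$\mathbb P(n_{ij}(t)\ge n)\le c'\big(e^{-ca_n}+te^{-\kappa'a_n}\big).$$

**Lemma 5.** *Every $\kappa\in(0,d(\Delta_i))$ is achievable for $i$. In the stochastic regime, every $\kappa\in(0,\mathcal K_i)$ is achievable for $i$.*

The last lemma is a stability and penalty bound for the base.

**Lemma 6.** *For $\beta$-INF and every arm $k$,*
$$\mathbb E\sum_{t=1}^T(\tilde\ell_{t,J_t}-\tilde\ell_{t,k}-\rho_{t,k})\le\mathbb E\sum_{t=1}^T\big(g_t-\langle w_t,\rho_t\rangle\big)+64\beta^2K\log(eT),$$
*where*
$$g_t=\sum_i\frac{s(Kw_{t,i})(1-w_{t,i})}{2\sqrt{Kt}}+(\sqrt t-\sqrt{t-1})H(w_t).$$

### 5.3 Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Part (a) follows from Lemma 2, the inequality $\rho_{t,k}\ge0$, and the guarantee of the base on the virtual losses.

For (b) and (c), fix a suboptimal arm $i$, an achievable rate $\kappa$, and $0<\kappa'<\kappa$. By (2) and Lemma 5, it suffices to prove
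$$\limsup_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\le\frac1{\kappa'}.\tag{7}$$
Arm $i$ can be played in three kinds of rounds.

*The leader is suboptimal.* These rounds contribute $O(1)$ by Lemma 3.

*The leader $j$ is optimal and $i\notin Z_t$.* Then $n_{ij}(t)\ge b_t$. By Lemma 4 and $a_{b_t}/\log t\to\infty$, the probabilities of these events are summable over $t$. These rounds also contribute $O(1)$.

*The leader $j$ is optimal and $i$ is probed.* For a given $j$, the expected number of such plays is
$$\sum_{n\ge1}\alpha_n\,\mathbb P(n_{ij}(T)\ge n).$$
We split this sum according to whether $a_n\le x$, where $x=\log(T)/\kappa'$.

Let $q_j$ be the probability that $j$ is the final leader. By Lemma 3,
$$\lim_{n\to\infty}\mathbb P(n_{ij}(\infty)\ge n)=\mathbb P(n_{ij}(\infty)=\infty)\le q_j.$$
The terms with $a_n\le x$ therefore sum to at most $(q_j+o(1))x$. By Lemma 4 and $\alpha_n=a_n-a_{n-1}$, the remaining terms sum to at most
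$$c'\int_0^\infty e^{-ca}\,da+c'T\int_{x-1}^\infty e^{-\kappa'a}\,da=O(1).$$
Summing over optimal $j$ and using $\sum_jq_j\le1$ gives (7). ∎

**Proof of Theorem 2.** Parts (b) and (c) of Theorem 1 hold for every base, and hence for $\beta$-INF. Lemmas 2 and 6 give
$$\overline{Reg}_T\le\mathbb E\sum_{t=1}^T\big(g_t-\langle w_t,\rho_t\rangle\big)+64\beta^2K\log(eT)+B(T).\tag{8}$$

*Adversarial bound.* We have $\sum_is(Kw_{t,i})\le\sum_i(1+Kw_{t,i})/2=K$. Lemma 7 in Appendix A gives $H\le(A_\beta-1)\sqrt K$. Hence
$$\sum_{t=1}^Tg_t\le\sqrt{KT}+(A_\beta-1)\sqrt{KT},$$
and (a) follows from (8).

*Bound under (4).* We adapt the self-bounding argument of Zimmert and Seldin. Let $\gamma=(1+\beta)/2$ and $u_t(w)=\gamma(\sqrt w+w)/\sqrt t$. We use three elementary facts:
$$s(Kw)\le\beta\sqrt{Kw},\qquad 1-w_{t,i^*}=\sum_{i\ne i^*}w_{t,i},\qquad\sqrt t-\sqrt{t-1}\le\frac1{2\sqrt t}+t^{-3/2}.$$
Together with $H(w)\le\sum_{i\ne i^*}\sqrt{w_i}$ from Lemma 7, they give
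$$g_t\le\sum_{i\ne i^*}u_t(w_{t,i})+\sqrt K\,t^{-3/2}.$$

The sleeping arms are controlled by the term $\langle w_t,\rho_t\rangle$. There are none if $b_T=0$. Otherwise $\rho_{t,i}\ge\alpha_{b_T}$ for $i\in Z_t$ and $t\le T$. Lemma 8 in Appendix A and (5) then give
$$\sum_{t=1}^T\sum_{i\in Z_t\setminus\{i^*\}}\big(u_t(w_{t,i})-\rho_{t,i}w_{t,i}\big)\le\frac{K\gamma^2(\log T+36)}{4\alpha_{b_T}}=O\big(\beta^2K(\log T+b_T)\big).$$
So (8) becomes $\overline{Reg}_T\le U+M$, where $M=O(\beta^2(K\log T+B(T)))$ and
$$U=\mathbb E\sum_{t=1}^T\sum_{i\notin Z_t\cup\{i^*\}}u_t(w_{t,i}).$$

A proposal outside $Z_t$ is played unless the round is a probe, and there are at most $B(T)$ probes. Hence (4) implies $\overline{Reg}_T\ge V-C-B(T)$, where
$$V=\mathbb E\sum_{t=1}^T\sum_{i\notin Z_t\cup\{i^*\}}\Delta_iw_{t,i}.$$
For $\theta\in(0,1]$, write $\overline{Reg}_T=(1+\theta)\overline{Reg}_T-\theta\,\overline{Reg}_T$ and apply Lemma 8 with $\delta=\theta\Delta_i/(1+\theta)$:
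$$\overline{Reg}_T\le(1+\theta)U-\theta V+\theta C+2M+B(T)\le\frac{(1+\theta)^2}{4\theta}\Lambda+\theta C+2M+B(T).$$
For $\theta=\sqrt{\Lambda/(\Lambda+4C)}$, the first two terms sum to
$$\tfrac12\big(\Lambda+\sqrt{\Lambda^2+4\Lambda C}\big)\le\Lambda+\min\{C,\sqrt{\Lambda C}\}.\qquad∎$$

## 6. Discussion

An adversarial pseudo-regret guarantee costs nothing in the leading term of stochastic regret. Conversely, exact stochastic optimality costs nothing in the leading term of adversarial pseudo-regret. By Theorem 1, this will remain true for any future improvement of the adversarial constant.

The results have three limitations. First, the exact constants are asymptotic. The remainder depends on the instance and can be very large when $B$ grows slowly. Second, the finite-time bound in Theorem 2(b) contains $B(T)$, which is slightly superlogarithmic and is absent from the bound for Tsallis-INF. Third, we prove the exact constants under (1) with bounded corruption. It remains open whether the coefficient $\sum_{i\ne i^*}1/(2\Delta_i)$ can be achieved under (4) alone.

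## Appendix A. Technical Lemmas

**Lemma 7.** *The function $f$ is increasing and concave, with $f(0)=0$, $f'(0+)=\infty$ and $f''(u)=-1/(4us(u))$. For every arm $k$ and every $w$ in the simplex,*
$$H(e_k)=0,\qquad H(w)\le\sum_{i\ne k}\sqrt{w_i},\qquad H(w)\le(A_\beta-1)\sqrt K.$$

*Proof.* We have $\sqrt u\le s(u)\le\beta\sqrt u$. Hence the integral defining $f$ converges and $0\le f(u)\le\sqrt u$. Differentiating gives $f'(u)=\int_u^\infty dv/(4vs(v))$, which proves the claims about $f$. The first two claims about $H$ follow from $f(0)=0$, $f(Kw_k)\le f(K)$ and $f(u)\le\sqrt u$.

Jensen's inequality gives $H\le\sqrt Kf(1)$. On $[0,1]$ the two branches of $s$ meet at $u=y^2$, where $y=\beta-\sqrt{\beta^2-1}$. Using $s(1/u)=s(u)/u$, we get
$$f(1)=\frac12\int_0^1\frac{du}{s(u)}=\frac y\beta+\log\frac2{1+y^2}=A_\beta-1.\qquad∎$$

**Lemma 8.** *For $\gamma\ge1$ and $0<\delta\le1$,*
$$\sum_{t=1}^T\max_{w\in[0,1]}\Big(\frac{\gamma(\sqrt w+w)}{\sqrt t}-\delta w\Big)\le\frac{\gamma^2(\log T+36)}{4\delta},$$
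*and every summand is nonnegative.*

*Proof.* Taking $w=0$ shows nonnegativity. Replacing $\delta$ by $\delta/\gamma$ reduces the bound to the case $\gamma=1$. Let $t_0=4/\delta^2\ge4$. Each term with $t\le t_0$ is at most $2/\sqrt t$, and these sum to at most $8/\delta$. A term with $t>t_0$ is at most
$$\frac1{4t(\delta-t^{-1/2})}\le\frac1{4\delta t}+\frac1{2\delta^2t^{3/2}}.$$
Since $\sum_{t>t_0}t^{-3/2}\le3/\sqrt{t_0}\le2\delta$, these sum to at most $\log(T)/(4\delta)+1/\delta$. ∎

**Lemma 9.** *Fix a pair $(i,j)$ and measurable functions $\varphi,\chi:[0,1]\to[-G,G]$. Suppose that $\mathbb E_t[\varphi(\bar\ell_{t,i})-\chi(\bar\ell_{t,j})]\ge\kappa$ for all $t$, where $\kappa\in\mathbb R$. If the $r$th probe of the pair occurs in round $t$, set*
$$Y_r=\varphi(\bar\ell_{t,i})\ \text{ if }I_t=i,\qquad Y_r=-\frac{\alpha_r}{1-\alpha_r}\chi(\bar\ell_{t,j})\ \text{ if }I_t=j.$$
*Then for $0\le x\le4Ga_n$,*
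$$\mathbb P\Big(\text{probe }n\text{ occurs and }\sum_{r\le n}Y_r\le\kappa a_n-x\Big)\le\exp\Big(-\frac{x^2}{8G^2a_n}\Big).$$

*Proof.* Condition on $\mathcal F_{t-1}$ and on probe $r$ occurring in round $t$. The second conditioning does not change the law of $\bar\ell_t$. So $Y_r$ has mean at least $\kappa\alpha_r$ and second moment at most $G^2\alpha_r/(1-\alpha_r)\le2G^2\alpha_r$. Also $|Y_r|\le G$.

For $0\le\theta\le1/G$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ now shows that
$$\exp\sum_{r\le n_{ij}(t)}\big(-\theta Y_r+\theta\kappa\alpha_r-2\theta^2G^2\alpha_r\big)$$
is a nonnegative supermartingale in $t$ with initial value 1. On the event in question it reaches $\exp(\theta x-2\theta^2G^2a_n)$. Apply Ville's maximal inequality with $\theta=x/(4G^2a_n)$. ∎

## Appendix B. Support Lemmas for Section 5

### B.1 Controlling the Cost of Sleeping

**Proof of Lemma 1.** Let $r_t$ be the summand in the lemma, and let $R_t=\sum_h\pi_hW_{kj}(h)$ after round $t$. Then $R_0=1$ and $R_t>0$. Each $R_t$ is bounded, because only bets $h\le t$ have been staked.

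Given the loss vector, the mean of $X(m,\rho)$ in the $n$th probe is $\alpha_n(\ell_{t,k}-\ell_{t,j}-\rho)$ for every $m$. Hence
$$\mathbb E[R_{t-1}-R_t\mid\mathcal F_{t-1},\ell_t]=p_{t,k}Q_{t,k}\,r_t.$$
On the event $\{j_t=j,\ k\in Z_t\}$ we have $0\le1-p_{t,k}Q_{t,k}\le Kp_{t,k}$ and $r_t\le3/2$. Therefore
$$r_t\le p_{t,k}Q_{t,k}\,r_t+\tfrac32K\,\mathbf 1\{j_t=j\}\,p_{t,k}.$$
Sum over $t$ and take expectations. The first term gives $1-\mathbb ER_T\le1$, and the second gives $\frac32K\,\mathbb En_{kj}(T)$. ∎

**Proof of Lemma 2.** If $b_T=0$, then $\tilde\ell_t=\ell_t$, $\rho_t=0$ and $I_t=J_t$ for all $t\le T$, and the claim is immediate. Suppose $b_T\ge1$. In every round,
$$\ell_{t,I_t}-\ell_{t,k}\le(\tilde\ell_{t,J_t}-\tilde\ell_{t,k}-\rho_{t,k})+\mathbf 1\{t\text{ is a probe round}\}+(\ell_{t,\sigma_t(k)}+\rho_{t,k}-\ell_{t,k}).$$
There are at most $K(K-1)b_T$ probes. The last bracket vanishes unless $k\in Z_t$. By Lemma 1, its expected sum is at most $(K-1)(1+\frac32Kb_T)$. The two contributions total at most $3K^2b_T\le B(T)$. ∎

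### B.2 Controlling the Leader

**Proof of Lemma 3.** Fix a pair $(i,j)$ and put $D=\Delta_i-\Delta_j$. Let $S_n$ be its score after $n$ probes. Computing the score from the clean losses changes it by at most $C$. Apply Lemma 9 with $\varphi=\chi=\mathrm{id}$ and with $\varphi=\chi=-\mathrm{id}$. For $0\le x\le4a_n$ this gives
$$\mathbb P\big(\text{probe }n\text{ occurs and }|S_n-Da_n|\ge x+C\big)\le2e^{-x^2/(8a_n)}.$$

Call a probe *wrong* if $D\ge0$ and it changes the leader, or if $D<0$ and it does not.

- If $D\ne0$, a wrong $n$th probe has $|S_n-Da_n|\ge|D|a_n-a_n^{2/3}$. Its probability is at most $c'e^{-ca_n}$.
- If $D=0$, a wrong $n$th probe has $|S_n|\ge a_n^{2/3}$. Its probability is at most $c'\exp(-ca_n^{1/3})$.

Both bounds are summable because $a_n\ge\sqrt n/2$. So almost surely there are finitely many wrong probes. Every other change of leader strictly decreases the leader's gap, which proves the first claim.

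Let $n^*$ be the largest index of a wrong probe among pairs with $D\ne0$, with $n^*=0$ if there is none. Since
$$\sum_{r\ge n}e^{-ca_r}\le e^{-ca_n/2}\sum_{r\ge1}e^{-ca_r/2},$$
we have $\mathbb P(n^*\ge n)\le c'e^{-ca_n}$. At most $K^2n^*$ changes strictly increase the leader's gap.

Fix a suboptimal $j$ and an optimal $k$, and let $N=n_{kj}(\infty)$. Every probe of $(k,j)$ with index above $n^*$ moves the leadership from $j$ to $k$. Between two such moves the leader's gap must strictly increase at least once. Thus
$$N\le n^*+K^2n^*+1.$$
For $n\ge2$, the event $N\ge n$ therefore implies $n^*\ge n/(4K^2)$. Since $\alpha_r$ is nonincreasing, $a_{\lceil\theta n\rceil}\ge\theta a_n$ for $\theta\in(0,1]$. It follows that $\mathbb P(N\ge n)\le c'e^{-ca_n}$, and by (5),
$$\mathbb EN<\infty,\qquad\sum_t\mathbb P(N\ge b_t)<\infty.$$

If $j_t=j$ and $k\notin Z_t$, then $N\ge b_t$. So the expected number of these rounds is finite. For the other rounds with leader $j$, Lemma 1 and (1) give
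$$\Delta_j\,\mathbb E\sum_{t=1}^T\mathbf 1\{j_t=j,\ k\in Z_t\}\le1+\tfrac32K\,\mathbb EN+2C$$
for every $T$. Summing over suboptimal $j$ proves the second claim. ∎

### B.3 Controlling the Number of Probes

**Proof of Lemma 4.** Let bet $h$, with parameters $(\lambda,m)$, satisfy (6). Its stake is $0$ before some index $n_0$ and $\lambda$ from then on. Define $Y_r$ as in Lemma 9, with
$$\varphi(z)=\log(1+\lambda(z-m)),\qquad\chi(z)=\lambda(z-m).$$

Consider probe $r\ge n_0$, occurring in a round $\tau$, and let $\epsilon=\|\ell_\tau-\bar\ell_\tau\|_\infty$.

- If $i$ is played, the logarithm of the multiplier of $W_{ij}(h)$ is at least $Y_r-\lambda\epsilon/(1-\lambda m)$.
- If $j$ is played, it is at least $Y_r-\lambda\epsilon-(2\lambda+9\lambda^2)\alpha_r^2$. Here we use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

The corruptions sum to at most $C$. Let $n\ge n_0$, and take any round $\tau$ with $j_\tau=j$, $i\in Z_\tau$ and $n_{ij}(\tau-1)=n-1$. In this round $Q_{\tau,i}\ge\alpha_n\pi_h\lambda W_{ij}(h)$, so
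$$\log Q_{\tau,i}\ge\sum_{r<n}Y_r-\delta_n,\qquad\delta_n=c'\Big(1+\log\frac1{\alpha_n}+\sum_{r<n}\alpha_r^2\Big).$$
The sequence $\delta_n$ is deterministic. By (5) and $\alpha_r\to0$, it is $o(a_n)$.

Let $\kappa''=(\kappa+\kappa')/2$. By Lemma 9, the probability that probe $n-1$ occurs and $\sum_{r<n}Y_r\le\kappa''a_{n-1}$ is at most $c'e^{-ca_n}$. Suppose instead that the sum exceeds $\kappa''a_{n-1}$, which is determined when probe $n-1$ ends. For all large $n$, probe $n$ then has conditional probability at most
$$e^{\delta_n-\kappa''a_{n-1}}\le e^{-\kappa'a_n}$$
in each later round. A union bound over the first $t$ rounds proves the claim for large $n$. Enlarging $c'$ covers the remaining $n$. ∎

**Proof of Lemma 5.** It suffices to find real parameters with $\lambda>0$, $m\in[0,1]$ and $\lambda m<1$. Rational approximations then change the integrand of (6) uniformly by an arbitrarily small amount.

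*Stochastic regime.* Take $m=\mu^*$. The left side of (6) equals
$$\Gamma(\lambda)=\int\log(1+\lambda(z-\mu^*))\,d\nu_i(z).$$
For $0<\mu^*<1$, the duality formula of Honda and Takemura (2010; see also Garivier et al., 2022), written for losses, states that
$$\mathcal K_i=\max_{0\le\lambda\le1/\mu^*}\Gamma(\lambda).$$
Concavity and $\Gamma(0)=0$ give $\Gamma((1-\epsilon)\lambda)\ge(1-\epsilon)\Gamma(\lambda)$. So the maximum is approached with $\lambda\mu^*<1$. If $\mu^*=0$, every $\lambda>0$ is allowed, and $\Gamma(\lambda)\to\infty$ as $\lambda\to\infty$ because $\nu_i$ has positive mean.

*Stochastically constrained regime.* Write $\Delta=\Delta_i$. If $\Delta=1$, then $\bar\ell_{t,i}=1$ and $\bar\ell_{t,j}=0$ almost surely, and we take $m=0$ and $\lambda$ large.

Suppose $\Delta<1$. The function $m\mapsto\mathrm{kl}(m+\Delta,m)$ diverges as $m\downarrow0$, and its derivative tends to $+\infty$ as $m\uparrow1-\Delta$. It therefore has an interior minimizer $m$. Put
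$$\lambda=\frac\Delta{m(1-m)},\qquad y_0=1-\lambda m=\frac{1-m-\Delta}{1-m}>0,\qquad y_1=y_0+\lambda=\frac{m+\Delta}m.$$
The first-order condition at $m$ reads $\log(y_1/y_0)=\lambda$. Let $\mu=\mathbb E_t\bar\ell_{t,j}$. Bounding the concave logarithm below by its chord, the left side of (6) is at least
$$(\mu+\Delta)\log y_1+(1-\mu-\Delta)\log y_0-\lambda(\mu-m).$$
By the first-order condition, this expression does not depend on $\mu$. At $\mu=m$ it equals $d(\Delta)$. ∎

### B.4 Controlling the Stability and Penalty Terms

**Proof of Lemma 6.** Let $F_t(L)=\min_w\{\langle w,L\rangle-\sqrt tH(w)\}$, with the minimum over the simplex, and define
$$\mathrm{stab}_t=\langle w_t,\hat\ell_t\rangle+F_t(L_{t-1}+\rho_t)-F_t(L_t).$$

*Penalty.* Using $w_t$ as a feasible point in $F_{t-1}$ gives
$$F_t(L_{t-1}+\rho_t)\ge F_{t-1}(L_{t-1})+\langle w_t,\rho_t\rangle-(\sqrt t-\sqrt{t-1})H(w_t).$$
Also $F_0(0)=0$, and $F_T(L_T)\le L_{T,k}$ because $H(e_k)=0$. Telescoping yields
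$$\sum_{t=1}^T\langle w_t-e_k,\hat\ell_t+\rho_t\rangle\le\sum_{t=1}^T\big(\mathrm{stab}_t+(\sqrt t-\sqrt{t-1})H(w_t)\big).$$
Since $\hat\ell_t$ is unbiased for $\tilde\ell_t$, it remains to prove
$$\mathbb E_t\,\mathrm{stab}_t\le\sum_i\frac{\xi_{t,i}(1-w_{t,i})}8+\frac{64\beta^2K}t.\tag{9}$$

*Stability.* We drop the subscript $t$. Let $\psi(v)=-\sqrt{t/K}\,f(Kv)$, and let $D_\psi$ be its Bregman divergence. Since $f'(0+)=\infty$, the point $w$ lies in the relative interior of the simplex. Its optimality condition gives
$$\mathrm{stab}=\max_v\Big\{\langle w-v,\hat\ell\rangle-\sum_iD_\psi(v_i,w_i)\Big\},\tag{10}$$
with the maximum over the simplex.

Suppose first that $t<64\beta^2$. Then
$$\mathrm{stab}\le\langle w,\hat\ell\rangle-\min_i\hat\ell_i\le\langle w,\hat\ell\rangle+\frac1{2w_J}.$$
Its expectation is at most $1+K/2\le K$, which proves (9) in this case.

Now let $t\ge64\beta^2$. From $\xi_i\le4\beta\sqrt{w_i/t}$ we get
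$$\xi_i\le\frac12,\qquad\frac{\xi_i^2}{w_i}\le\frac{16\beta^2}t.\tag{11}$$
Subtracting a constant from all coordinates of $\hat\ell$ leaves (10) unchanged. So we may replace $\hat\ell_i$ by
$$z_i=\hat\ell_i-\tilde\ell_J=\Big(\frac{\mathbf 1\{J=i\}}{w_i}-1\Big)(\tilde\ell_J-o_i).$$
Dropping the simplex constraint gives $\mathrm{stab}\le\sum_iG_i$, where
$$G_i=\sup_{v\ge0}\{(w_i-v)z_i-D_\psi(v,w_i)\}.$$

By Lemma 7, $\psi''(v)=\sqrt{Kt}/(4v\,s(Kv))$. If $z_i\ge0$, only $v\le w_i$ matters. There $\psi''(v)\ge1/(\xi_iw_i)$, so $G_i\le\xi_iw_iz_i^2/2$.

If $z_i<0$, only $v\ge w_i$ matters. There $\psi''(v)\ge w_i/(\xi_iv^2)$, because $s(u)/u$ is nonincreasing. Write $v=w_i(1+r)$. If $x=\xi_i|z_i|\le1/2$, then
$$G_i\le\frac{w_i}{\xi_i}\sup_{r\ge0}\{xr-r+\log(1+r)\}=\frac{w_i}{\xi_i}\big(-x-\log(1-x)\big)\le\frac{w_i}{\xi_i}\cdot\frac{x^2}2(1+2x).$$
In both cases, with $z_i^-=\max\{-z_i,0\}$,
$$G_i\le\tfrac12\xi_iw_iz_i^2(1+2\xi_iz_i^-)\qquad\text{whenever }\xi_iz_i^-\le\tfrac12.$$

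We take expectations using $\mathbb E_t(\mathbf 1\{J=i\}/w_i-1)^2=(1-w_i)/w_i$.

- If $w_i\ge\xi_i$, then $o_i=1/2$. Thus $|\tilde\ell_J-o_i|\le1/2$ and $\xi_i|z_i|\le\xi_i/(2w_i)\le1/2$. Hence $\mathbb E_tG_i\le\xi_i(1-w_i)/8+\xi_i^2/(8w_i)$.
- If $w_i<\xi_i$, then $o_i=0$. Thus $z_i^-\le1$ and $\xi_iz_i^-\le1/2$. Hence $\mathbb E_tG_i\le\xi_i\le\xi_i^2/w_i$.

Summing over $i$ and applying (11) proves (9). ∎

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT, 2016.
- S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. COLT, 2012.
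- A. Burnetas and M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Advances in Applied Mathematics*, 1996.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- C. Dann, C.-Y. Wei, and J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT, 2023.
- A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz. KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR*, 2022.
- J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.
- J. Honda and A. Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. *Machine Learning*, 2011.
- S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. COLT, 2021.
- S. Ito, T. Tsuchiya, and J. Honda. Adversarially robust multi-armed bandit algorithm with variance-dependent regret bounds. COLT, 2022.
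- Tiancheng Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. NeurIPS, 2023.
- Tianyuan Jin and H. Zhou. Asymptotically optimal Gaussian bandits with adaptive corruption. arXiv:2612.50118, 2026.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.
- S. Masoudian and Y. Seldin. Improved analysis of the Tsallis-INF algorithm in stochastically constrained adversarial bandits and stochastic bandits with adversarial corruptions. COLT, 2021.
- A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.
- C. Riou and J. Honda. The dynamics of Tsallis-INF in stochastic bandits: Characterizing logarithmic regret via a Markov process limit. arXiv:2612.42828, 2026.
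- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society B*, 2024.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. COLT, 2018.
- J. Zimmert and T. Lattimore. Connections between mirror descent, Thompson sampling and the information ratio. NeurIPS, 2019.
- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22(28):1–49, 2021.
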